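# The Exact Worst-Case Rate of L-infinity Synthetic Control in Gaussian Factor Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the $L_\infty$ synthetic control estimator of Wang, Xing and Ye (2025) can be improved when the true weights are dense. We consider $J$ centered Gaussian control units with possibly weak factors, observed over $T$ independent pre-treatment periods, and measure excess out-of-sample squared error. Suppose that $J\asymp T$, the weights are $O(1/J)$, and the number of factors and the idiosyncratic covariance are bounded. Capping the weights at their true bound then has worst-case risk of order $T^{-1/2}$. Enlarging the cap by a factor $T^{1/6}$ lowers it to $T^{-2/3}$. No convex permutation-invariant penalty that leaves a nonzero residual improves on this order, however it is tuned, although the minimax rate is $T^{-1}$. These are special cases of matching finite-sample bounds that hold over an explicit range of long and short panels.

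## 1 Introduction

A policy evaluation is only as accurate as its counterfactual. The synthetic control (SC) method builds this counterfactual as a weighted combination of untreated units (Abadie et al., 2010), and many of its variants differ mainly in how they penalize the weights (Doudchenko and Imbens, 2016).

Wang, Xing and Ye (2025), henceforth WXY, argue for dense weights and propose the $L_\infty$ and $L_1+L_\infty$ penalties. Their asymptotic theory holds the number of controls fixed, and they leave short panels as an open direction. We let the number of controls grow and ask two questions about the dense setting that these penalties target. How accurate can the estimator be made by tuning? How much more can a different method gain?

We answer both questions up to absolute constants for Gaussian factor panels with independent periods. The table shows the leading case. The weights are at most $2/J$ in absolute value, the number of factors is fixed, the idiosyncratic covariance has norm at most one, and $J\asymp T^{\alpha}$ with $1/2<\alpha<2$.

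| Method | Worst-case excess risk |
|---|---|
| $L_\infty$, capped at the true bound | $T^{-1/2}$ |
| $L_\infty$, cap enlarged by $(J^2/T)^{1/6}$ | $(JT)^{-1/3}$ |
| Best symmetric convex penalty (Definition 1) | $(JT)^{-1/3}$ |
| Best estimator of any kind | $1/J+1/T$ |

The second row is the most surprising, because the true weights already lie in the smaller box. A tight cap forces least squares to choose between matching a weak factor and fitting noise. We show that the cost of matching the factor falls in inverse proportion to the cap, up to a term of the order of the estimator's variance. This holds for every covariance matrix.

The closest upper bounds are those of Hirshberg (2021), who allows weak factors and short panels and controls constrained SC through the Gaussian width of the constraint set. We use instead the *difference* between the widths of a projection and a section of that set, which can shrink as the set grows. Al-Ghattas (2026) studies examples in which a smaller convex constraint has larger risk. Here the reversal changes the rate.

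On the negative side, convex-constrained least squares can miss the minimax rate (Zhang, 2013; Chatterjee, 2014), as can the optimally tuned Lasso (Pathak and Ma, 2024). Celentano and Montanari (2022) obtain barriers for convex penalties under isotropic designs in the proportional regime. For ridge regression, which has a closed form, a trade-off of the same shape as ours can be read from Tsigler and Bartlett (2023); see also Boot and Keijsers (2025) on weak loadings. Our lower bound gives a polynomial gap for all symmetric convex penalties at once, and $L_\infty$ attains it. The last row of the table is a benchmark, proved with standard tools. Related analyses of principal component regression include Bing et al. (2021) and Zhao (2026).

Section 2 sets out the model and the geometry of the estimator. Section 3 specifies the tuning. Section 4 states the risk bounds, and Section 5 discusses their limits. All proofs are in the Appendix.

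## 2 Method

Let $T$ be the number of pre-treatment periods ($T_0$ in WXY). The row vector $Y_t$ collects the outcomes of the $J$ controls, and $y_t$ is the untreated outcome of the treated unit. We assume throughout that

$$
y_t=Y_t\omega^0+u_t,\qquad Y_t\sim N(0,\Sigma),\qquad u_t\sim N(0,1),\qquad \|\omega^0\|_\infty\le b, \tag{1}
$$

with all $Y_t$ and $u_t$ mutually independent. The unit error variance is a normalization. As in the theory of WXY, the intercept is omitted. We stack the pre-treatment data as $y=Y\omega^0+u$.

Given weights $\omega$ computed from these data, each estimated dynamic treatment effect has conditional mean squared error $1+L(\omega)$, where

$$
L(\omega)=(\omega-\omega^0)^\top\Sigma(\omega-\omega^0).
$$

We call $\mathbb E L$ the risk. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change between lines.

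### 2.1 Penalized Regression Methods

The estimators considered by WXY minimize

$$
\tfrac12|y-Y\omega|^2+\mathcal P(\omega). \tag{2}
$$

**Definition 1.** A vector $\omega$ is a *symmetric solution* if either of the following holds.

1. It has a nonzero residual and minimizes (2) for some proper convex $\mathcal P:\mathbb R^J\to(-\infty,\infty]$ that is invariant under permutations of the coordinates.
2. It fits $y$ exactly and minimizes some permutation-invariant norm among all exact fits.

A *symmetric estimator* is an estimator that almost surely returns a symmetric solution.

The penalty may be selected from the data in any way. The definition covers $L_\infty$, $L_1+L_\infty$, Lasso, ridge and elastic net at every positive penalty level. It also covers the original simplex-constrained SC whenever its fit is imperfect.

For $\kappa\ge1$, the *capped estimator* is

$$
\widehat\omega_\kappa\in\arg\min\{|y-Y\omega|:\ \|\omega\|_\infty\le\kappa b\},
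$$

where we select a minimizer of smallest $L_\infty$ norm. It is a symmetric estimator. By the first-order conditions, it minimizes (2) with the WXY penalty $\lambda\|\omega\|_\infty$ at the data-dependent level $\lambda=\|Y^\top(y-Y\widehat\omega_\kappa)\|_1$.

### 2.2 Interpretation of the Capped Estimator

Take any decomposition $\Sigma=\Lambda^\top\Lambda+\Omega$, where $\Lambda$ is an $m\times J$ loading matrix and $\Omega\succeq0$. Define

$$
\rho^2=\max_{\|\omega\|_\infty\le b}\omega^\top\Omega\omega,\qquad w=\sqrt{2/\pi}\;b\sum_{j=1}^J\Omega_{jj}^{1/2}.
$$

Averaging over random signs gives $\rho^2\ge b^2\operatorname{tr}\Omega$, so $w\le\rho\sqrt J$.

The possible factor errors $v$ and idiosyncratic errors $x$ of the capped estimator form the convex set

$$
K=\{(v,x)=(\Lambda(\omega-\omega^0),\ \Omega^{1/2}(\omega-\omega^0)):\ \|\omega\|_\infty\le\kappa b\}.
$$

Let $K_1=\{x:(v,x)\in K\text{ for some }v\}$ and $K_0=\{x:(0,x)\in K\}$. The Gaussian width $W(A)=\mathbb E\max_{x\in A}\langle g,x\rangle$, with $g$ standard normal, measures how much noise a set can fit. Thus $W(K_1)-W(K_0)$ is the fit to noise that is given up by matching the factor loadings exactly.

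**Proposition 1.** *For every such decomposition and every $\kappa\ge1$, we have $W(K_1)=\kappa w$ and*

$$
W(K_1)-W(K_0)\le \frac w\kappa+6\kappa\rho\sqrt m .
$$

The obvious way to match the loadings is to reserve $b$ units of each coordinate's range for $\omega^0$. That costs $w$, whatever the value of $\kappa$. A cheaper way is to keep the weights at $\pm\kappa b$ and flip those whose correlation with the noise is nearest zero. A fraction of order $1/\kappa$ must be flipped, and each flip has relative cost of order $1/\kappa$. This explains the term $\kappa w/\kappa^2$.

## 3 Implementation

Let $\mathcal F(m,r)$ be the class of panels (1) with

$$
Jb^2\,\lambda_{m+1}(\Sigma)\le r,
$$

where $\lambda_{m+1}$ is the $(m+1)$-th largest eigenvalue. These panels have at most $m$ factors, of arbitrary strength. Taking $\Lambda$ from the leading $m$ eigenvectors gives $\rho^2\le r$. We treat $b$, $m$ and $r$ as known, and $\Sigma$ and $\omega^0$ as unknown. Write $\gamma=J/T$.

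### 3.1 Choosing the tuning parameter

We enlarge the cap by the factor

$$
\kappa_*=\min\left\{(\gamma/r)^{1/6},\ \frac1{2\sqrt{\gamma r}}\right\}.
$$

The first term balances bias against variance. The second keeps the estimator away from an exact fit in short panels. Computation requires one box-constrained quadratic program.

### 3.2 A benchmark estimator

Split the pre-treatment sample into $(Y',y')$, with $n=\lfloor T/2\rfloor$ periods, and the remainder $(Y'',y'')$. Let $Q$ contain $m$ leading orthonormal eigenvectors of $Y'Y'^\top$, and put $A=Y'^\top Q$. The split-sample principal component estimator is $\widehat\omega_{\rm pc}=A(Y''A)^+y''$, where $+$ denotes the pseudoinverse.

## 4 Theoretical Results

### 4.1 An Upper Bound for Every Covariance

**Theorem 2.** *Assume (1), with $T$ larger than an absolute constant. Take any decomposition as in Section 2.2 with $1\le m\le T/2$. If $\kappa\ge1$, $\kappa\rho\le1$ and $\kappa w\le\sqrt T/2$, then*

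$$
\mathbb E L(\widehat\omega_\kappa)\le C\left(\frac mT+\kappa^2\rho^2+\frac{w}{\kappa\sqrt T}\right).
$$

The first term is the cost of estimating $m$ loadings, and the second is the cost of fitting idiosyncratic noise. The third is the factor bias, which decreases with the cap. The theorem does not restrict $\Lambda$ or require $T>J$. It depends on $\Omega$ only through $\rho$ and $w$, and in this respect $L_\infty$ has a guarantee that ridge lacks.

**Illustrative Example.** Let $J=T\to\infty$ and $k=\lceil\sqrt T\rceil$, and define $s$ by $kb^2s^2=1/T$. Take $k$ independent $N(0,s^2)$ controls with weight zero. Let the other $J-k$ controls all equal $sf_t/\sqrt{J-k}$, with weight $b$, where $f_t$ is an independent standard normal factor. Then $m=1$ and $\rho^2=1/T$, so Theorem 2 with $\kappa=T^{1/6}$ gives risk $O(T^{-2/3})$.

Here $\Sigma/s^2$ is a projection of rank $k+1$. Ridge on these unstandardized controls is therefore ridge in an isotropic Gaussian regression of dimension $k+1$, with a coefficient $\theta$ satisfying $|\theta|^2=(J-k)/(kT)\sim T^{-1/2}$. The least squares error $\xi$ in that regression has $|\xi|^2=(1+o_P(1))|\theta|^2$ and $\langle\xi,\theta\rangle=o_P(|\theta|^2)$. The sample covariance is $I+o_P(1)$ in operator norm. Hence every ridge solution is a multiple of $(I+o_P(1))(\theta+\xi)$, uniformly in the penalty level. Its angle with $\theta$ tends to $\pi/4$, so its loss is at least $(\tfrac12-o_P(1))T^{-1/2}$.

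### 4.2 A Lower Bound for Symmetric Penalties

Define

$$
\Psi=(\gamma r^2)^{1/3}+\gamma r .
$$

**Assumption 4.1.** For a sufficiently small absolute constant $c_0>0$,

$$
1\le m\le c_0\min(J,T),\qquad 0<r\le c_0\min(\gamma,1/\gamma),\qquad T\Psi\ge\log J .
$$

The bound $r\le c_0\gamma$ makes the restriction on the weights informative relative to ordinary least squares. The bound $r\le c_0/\gamma$ keeps $\Psi$ small. The last condition excludes only cases where $\Psi$ is below $(\log J)/T$.

**Theorem 3.** *Under Assumption 4.1, the following hold.*

1. *There is a panel in $\mathcal F(1,r)$ on which, with probability at least $1/2$, every symmetric solution has $L(\omega)\ge c\Psi$.*
2. *There is a panel in $\mathcal F(1,r)$ on which, with probability at least $1/2$, every symmetric solution with $\|\omega\|_\infty\le b$ has $L(\omega)\ge c\sqrt{\gamma r}$.*

Each statement holds on a single event for all penalties. It therefore applies even to a penalty chosen with knowledge of $\omega^0$.

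The hard panels are simple. The controls form two equal groups with opposite loadings on one weak factor. The true weights can be $b$ on one group and zero on the other, which is a plain average when $b=2/J$. For $J=T$ and $r\asymp1/J$, the leading eigenvalue in part 1 is of order $T^{1/3}$ times the idiosyncratic variance.

### 4.3 Exact Worst-Case Rates

Write $\mathcal R(\widehat\omega)=\sup_{\mathcal F(m,r)}\mathbb E L(\widehat\omega)$.

**Theorem 4.** *Under (1) and Assumption 4.1, with absolute implied constants,*

$$
\begin{aligned}
\text{(a)}\quad&\mathcal R(\widehat\omega_1)\asymp \frac mT+\sqrt{\gamma r},\\
\text{(b)}\quad&\mathcal R(\widehat\omega_{\kappa_*})\asymp\inf_{\widehat\omega\ \mathrm{symmetric}}\mathcal R(\widehat\omega)\asymp\frac mT+(\gamma r^2)^{1/3}+\gamma r,\\
\text{(c)}\quad&\mathcal R(\widehat\omega_{\rm pc})\asymp\inf_{\widehat\omega}\mathcal R(\widehat\omega)\asymp\frac mT+(1+\sqrt\gamma)\,r .
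\end{aligned}
$$

Setting $b=2/J$ and $r=4/J$ gives the table in the Introduction. Parts (a) and (b) give the gain available from tuning. Part (b) also shows that adding an $L_1$ term cannot improve the worst-case order. Parts (b) and (c) give the further gain available from leaving the symmetric class, which is a factor $T^{1/3}$ in the leading case with $J\asymp T$.

## 5 Discussion

In the model and range studied here, the $L_\infty$ penalty is rate-optimal among symmetric convex penalties, provided that its cap is set well above the true bound. A better worst-case rate requires a different kind of method, such as one that estimates the factor directions first.

The lower bounds carry over to any larger model that contains these panels, including models with weakly dependent errors. The upper bounds are proved only for independent Gaussian periods, with tuning based on the class parameters. We have not shown that cross-validation attains them, and we do not treat confidence intervals.

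## Appendix

### A. Standard facts

We use the following results. Facts (F1) and (F4), and the probability and norm bounds in (F3), are standard; see Vershynin (2018).

**(F1)** If $\varphi$ is $R$-Lipschitz and $g$ is standard normal, then $\mathbb E e^{s(\varphi(g)-\mathbb E\varphi(g))}\le e^{s^2R^2/2}$ for all real $s$, and $\operatorname{Var}\varphi(g)\le R^2$.

**(F2)** Let $X_{e,x}$ and $X'_{e,x}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that every increment of $X$ has variance at most that of the corresponding increment of $X'$. Then $\mathbb E\max X\le\mathbb E\max X'$ (Sudakov–Fernique). If the variances are also equal for increments with $e$ fixed, then $\mathbb E\max_e\min_xX\le\mathbb E\max_e\min_xX'$ (Gordon, 1985).

**(F3)** Let $F$ be an $n\times m$ standard Gaussian matrix, with $m\le n/2$ and $n$ large. Its smallest singular value satisfies $\mathbb P(s_{\min}<c\sqrt n)\le e^{-cn}$. Also $\mathbb E s_{\min}^{-8}\le Cn^{-4}$, by integrating the tail bound in Halko et al. (2011, Proposition A.3). For an $n\times J$ standard Gaussian matrix $G$ and diagonal $D\succeq0$,

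$$
\mathbb E\|G\|\le\sqrt n+\sqrt J,\qquad \mathbb E\|GDG^\top-(\operatorname{tr}D)I\|\le C\|D\|(\sqrt{nJ}+n).
$$

The last bound follows from Bernstein's inequality on a net of the sphere.

**(F4)** Consider a process on a subset of a ball of radius $\delta$ in $\mathbb R^T$, whose increments have sub-Gaussian norm at most $C|e-e'|$. It oscillates by at most $C\delta\sqrt T$ with probability at least $1-2e^{-T}$ (Dudley's inequality).

**(F5)** Let $d_2$ be the quadratic Wasserstein distance. The empirical law $\mu_k$ of $k\ge3$ independent standard normals satisfies $\mathbb E\,d_2^2(\mu_k,N(0,1))\le C(\log\log k)/k$ (Bobkov and Ledoux, 2019, Corollary 6.14).

### B. Proof of Proposition 1

The first lemma exchanges a minimum and an expectation. It uses the familiar device of dilating a log-concave integral about its mode.

**Lemma B.1.** *Let $f(z,g)\ge0$ be convex in $z\in\mathbb R^m$ and $R$-Lipschitz in a standard normal vector $g$. Then*

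$$
\mathbb E\inf_zf(z,g)\ge\inf_z\mathbb E f(z,g)-3R\sqrt m .
$$

*Proof.* It suffices to treat $f+\varepsilon|z|^2$ and let $\varepsilon\downarrow0$, using dominated convergence. We may therefore assume that the minimum $f_*$ is attained at some $z_*$ and that the integrals below are finite.

Put $\psi(z)=\mathbb E f(z,g)$, $\mu=\inf\psi$, $Z(\beta)=\int e^{-\beta f}dz$ and $\bar Z(\beta)=\int e^{-\beta\psi}dz$. Substituting $z=(z_*+z')/2$ and using convexity gives

$$
Z(2\beta)\ge2^{-m}e^{-\beta f_*}Z(\beta).
$$

Jensen's inequality for the density $e^{-\beta\psi}/\bar Z(\beta)$ gives $\mathbb E\log Z(\beta)\ge\log\bar Z(\beta)$. By (F1),

$$
\mathbb E\log Z(2\beta)\le\log\mathbb E Z(2\beta)\le2\beta^2R^2+\log\bar Z(2\beta)\le2\beta^2R^2-\beta\mu+\log\bar Z(\beta).
$$

Together these yield $\mathbb E f_*\ge\mu-2\beta R^2-(m\log2)/\beta$. Optimize over $\beta>0$ and use $\sqrt{8\log2}<3$. ∎

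**Lemma B.2.** *If $\xi\sim N(\mu,\sigma^2)$ and $|\delta|\le1$, then $\mathbb E(|\xi|-\delta\xi)\ge\sqrt{2/\pi}\,\sigma(1-\delta^2)$.*

*Proof.* The case $|\delta|=1$ is immediate. Otherwise write $\xi=\mu+\sigma Z$ and choose $q$ with $\mathbb E\operatorname{sign}(Z+q)=\delta$. Then

$$
\mathbb E|\xi|\ge\mathbb E[\xi\operatorname{sign}(Z+q)]=\delta\mu+\sqrt{2/\pi}\,\sigma e^{-q^2/2}.
$$

The square $[-|q|,|q|]^2$ has Gaussian measure $\delta^2$, and its inscribed disc has measure $1-e^{-q^2/2}$. Hence $e^{-q^2/2}\ge1-\delta^2$. ∎

*Proof of Proposition 1.* With $\xi=\Lambda^\top z+\Omega^{1/2}g$, the support function of $K$ is

$$
f(z,g)=\max_{(v,x)\in K}\{\langle z,v\rangle+\langle g,x\rangle\}=\sum_j\bigl(\kappa b|\xi_j|-\omega_j^0\xi_j\bigr).
$$

Taking $z=0$ gives $W(K_1)=\kappa w$. Lemma B.2 with $\delta=\omega_j^0/(\kappa b)$ gives $\mathbb E f(z,g)\ge(\kappa-1/\kappa)w$ for every $z$.

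The function $f$ is nonnegative because $0\in K$. It is $2\kappa\rho$-Lipschitz in $g$ because $|x|\le(\kappa+1)\rho$ on $K$. By the minimax theorem, $\inf_zf(z,g)=\max_{x\in K_0}\langle g,x\rangle$. Lemma B.1 completes the proof. ∎

### C. Proof of Theorem 2

Represent $Y=F\Lambda+G\Omega^{1/2}$, where $F$, $G$ and $u$ have independent standard normal entries. The error $(\hat v,\hat x)$ of the estimator minimizes $|u-Fv-Gx|$ over $K$. Call the minimum $N$, and put $R=2\kappa\rho\le2$. Since $L=|\hat v|^2+|\hat x|^2$ and $|\hat x|\le R$, it remains to bound $\hat v$.

*Step 1: a good fit is available with $v=0$.* Let

$$
M=\max_{|e|=1}\min_{x\in K_0}\langle e,u-Gx\rangle .
$$

By the minimax theorem on the unit ball, $N\le\min_{x\in K_0}|u-Gx|=M_+$.

The increments of $\langle e,Gx\rangle$ have variance

$$
|x-x'|^2+|e-e'|^2\langle x,x'\rangle\le|x-x'|^2+R^2|e-e'|^2, \tag{3}
$$

with equality when $e=e'$. We may thus apply (F2) with the comparison process $\langle e,u+Rg'\rangle-\langle g,x\rangle$, where $g,g'$ are independent standard normal vectors. This gives

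$$
\mathbb E M\le\sqrt{1+R^2}\,\mathbb E|u|-W(K_0).
$$

Taking $e=u/|u|$ bounds $M$ below by a variable with mean $\mu=\mathbb E|u|-W(K_0)\ge\sqrt T/4$ and variance at most $1+R^2\le5$. The inequality $s_-\le(s-\mu)^2/(4\mu)$ then gives $\mathbb E M_-\le5/\sqrt T$. Consequently,

$$
\mathbb E N\le\mathbb E|u|+\tfrac12R^2\sqrt T-W(K_0)+5/\sqrt T. \tag{4}
$$

*Step 2: a factor error worsens the fit.* Let $S\ge0$ be the maximum of $\langle e,Gx\rangle$ over $x\in K_1$ and over unit vectors $e$ in the span of $u$ and the columns of $F$. Conditionally on $(u,F)$, (3) and (F2) give

$$
\mathbb E S\le W(K_1)+R\sqrt{m+1}. \tag{5}
$$

Projecting the residual on the direction of $u-F\hat v$ shows that $|u-F\hat v|\le N+S$.

Let $P$ be the projection onto the columns of $F$, and set $X=N+S-|u-Pu|$. Then

$$
X\ge|u-F\hat v|-|u-Pu|\ge0 .
$$

Moreover, $\mathbb E(|u|-|u-Pu|)\le\mathbb E(|Pu|^2/|u|)=(m/T)\mathbb E|u|\le m/\sqrt T$. Add (4) and (5), apply Proposition 1, and use $2R\sqrt m\le R^2\sqrt T+m/\sqrt T$. We obtain

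$$
\mathbb E X\le\frac w\kappa+C\left(R^2\sqrt T+\frac m{\sqrt T}\right). \tag{6}
$$

*Step 3: conversion to risk.* Put $U=|u|+S$. Since $N\le|u|$, we have $|u-F\hat v|\le U$. By Pythagoras,

$$
|Pu-F\hat v|^2=|u-F\hat v|^2-|u-Pu|^2\le2XU .
$$

By (5), (F1) and (F3), the event $\{U\le C\sqrt T,\ s_{\min}(F)\ge c\sqrt T\}$ has probability at least $1-3e^{-cT}$. On this event,

$$
|\hat v|^2\le C(|Pu|^2+\sqrt T\,X)/T .
$$

In all cases $|\hat v|\le2U/s_{\min}(F)$, which has a bounded fourth moment by (F1) and (F3). By Cauchy–Schwarz, the complementary event contributes at most $Ce^{-cT}\le C/T$ to $\mathbb E|\hat v|^2$. Taking expectations and using (6) proves the theorem. ∎

### D. Proof of Theorem 3

*Step 1: a property of every symmetric solution.* For a symmetric solution $\omega$, there are a unit vector $e$ and a number $\nu\ge0$ such that

$$
y-Y\omega=\nu e,\qquad\langle e,Y\pi\omega\rangle\le\langle e,Y\omega\rangle\quad\text{for all permutations }\pi. \tag{7}
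$$

In case 1 of Definition 1, take $e$ to be the direction of the residual. The penalty is at most $\mathcal P(\omega)$ on the segment from $\omega$ to $\pi\omega$. The squared residual must therefore have a nonnegative derivative along that segment at $\omega$, which is (7).

In case 2, Lagrange duality gives a vector $q$ such that $Y^\top q$ is a subgradient of the norm at $\omega$. Almost surely $\omega\ne0$, so $q\ne0$. Take $e=q/|q|$ and $\nu=0$.

*Step 2: the panel.* We may assume that $J$ is even. Otherwise, make one control identically zero and permute only the others, which changes only constants. By rescaling the controls, we may also take $b=\sqrt{r/J}$.

Let $\ell\in\{-1,1\}^J$ have equally many entries of each sign. Take any $\omega^0$ with $\|\omega^0\|_\infty\le b$ and $\langle\ell,\omega^0\rangle=Jb/2$, for example $b(\mathbf 1+\ell)/2$ or $b\ell/2$. Fix $a$ with

$$
\sqrt r\le a\le1,\qquad Ta^2\ge\log\log J\ge1. \tag{8}
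$$

Set $\eta=2a/\sqrt{Jr}$ and $Y=\eta f\ell^\top+G$, where $f$ and $G$ have independent standard normal entries. This panel belongs to $\mathcal F(1,r)$, and

$$
L(\omega)=|\omega-\omega^0|^2+(\eta\langle\ell,\omega\rangle-a)^2 .
$$

*Step 3: a rearrangement inequality.* Fix $\omega$, and let the random variable $V$ have the empirical law of its coordinates. For a law $\mu$ on $\mathbb R$, let $H(\mu)=J\sup\mathbb E[VX]$, where the supremum is over couplings with $X\sim\mu$. We identify a vector with its empirical law, so that $H(x)=\max_\pi\langle\pi\omega,x\rangle$. Put $h=H(N(0,1))$. Then

$$
0\le h\le\min\{\sqrt J|\omega|,\ J\|\omega\|_\infty\}, \tag{9}
$$

and $h>0$ unless $\omega$ is constant.

Let $\mu_s$ be the law of $Z+s\epsilon$, where $Z$ is standard normal and $\epsilon$ is an independent random sign. Coupling $V$ optimally with $Z$, and taking $\epsilon$ independent of both, shows that $H(\mu_s)\ge h$.

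Conversely, extend any coupling of $V$ and $Z+s\epsilon$ to $(V,Z,\epsilon)$, and add an independent standard normal $Z'$. The variable $Z+s\sqrt{\pi/2}\,\epsilon|Z'|$ has law $N(0,1+\pi s^2/2)$. It has the same expected product with $V$ as $Z+s\epsilon$. Therefore $H(\mu_s)\le\sqrt{1+\pi s^2/2}\,h\le(1+s^2)h$.

For $x\in\mathbb R^J$, let $x_+$ and $x_-$ be its two blocks according to the signs of $\ell$, and define

$$
D(x)^2=\tfrac J2\bigl[d_2^2(x_+,N(0,1))+d_2^2(x_-,N(0,1))\bigr].
$$

The function $D$ is 1-Lipschitz and does not depend on $\omega$. Mixing the two optimal couplings gives $d_2(x+s\ell,\mu_s)\le D(x)/\sqrt J$. By Cauchy–Schwarz, $H$ is $\sqrt J|\omega|$-Lipschitz with respect to $d_2$. Hence, for all $x$ and $s$,

$$
h-|\omega|D(x)\le H(x+s\ell)\le(1+s^2)h+|\omega|D(x). \tag{10}
$$

*Step 4: the event.* Let $e_0=u/|u|$. We claim that, with probability at least $1/2$,

$$
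\tfrac12\sqrt T\le|u|\le2\sqrt T,\qquad|Y\omega^0|\le2a\sqrt T,\qquad|\langle f,e_0\rangle|\le2,
$$

and

$$
D(G^\top e)\le C\sqrt T\,(a+|e-e_0|)\quad\text{for all unit }e. \tag{11}
$$

The entries of $Y\omega^0$ have variance at most $2a^2$, so the first three statements hold jointly with probability at least $0.9$ for large $T$.

For (11), condition on $u$. By (F5), (8) and Markov's inequality, $D(G^\top e_0)\le C\sqrt T\,a$ with probability at least $0.9$. To control increments we use an argument of Schechtman (2006). For unit $e,e'$, the vectors $G^\top(e+e')$ and $G^\top(e-e')$ are independent. Given the first, $D(G^\top e)-D(G^\top e')$ is an odd, $|e-e'|$-Lipschitz function of a standard normal vector. By (F1), the increments therefore satisfy the hypothesis of (F4).

Apply (F4) to the sets $\{|e-e_0|\le2^ka\}$ for $0\le k\le\lceil\log_2(2/a)\rceil$. There are $O(\log T)$ such sets, because $a\ge T^{-1/2}$. A union bound proves the claim.

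*Step 5: a constraint on accurate solutions.* Work on this event. Suppose that $\omega$ satisfies (7) and $L(\omega)\le a^2/4$. Put $p=\langle\ell,\omega\rangle$ and $\delta=|e-e_0|$. Then

$$
|\omega|\le2a,\qquad\eta p\le3a/2,\qquad p\ge\sqrt{Jr}/4 .
$$

In particular $\omega$ is not constant, so $h>0$.

Since $Y^\top e=G^\top e+\eta\langle f,e\rangle\ell$, (7), (10) and (11) give

$$
\langle e,Y\omega\rangle=H(Y^\top e)\ge h-C\sqrt T\,a(a+\delta). \tag{12}
$$

The upper bound in (10) gives $\langle e_0,G\omega\rangle+sp\le(1+s^2)h+C\sqrt T\,a^2$ for every $s$. Choose $s=p/(2h)$, and note that $|\eta p\langle f,e_0\rangle|\le3a\le3\sqrt T\,a^2$. This yields

$$
\langle e_0,Y\omega\rangle\le h-\frac{p^2}{4h}+C\sqrt T\,a^2. \tag{13}
$$

Finally, $\langle e-e_0,y-Y\omega\rangle=\nu\delta^2/2\ge0$ and $\langle e-e_0,u\rangle=-|u|\delta^2/2$. It follows that

$$
\langle e-e_0,Y\omega\rangle\le\langle e-e_0,y\rangle\le-\tfrac14\sqrt T\,\delta^2+2\sqrt T\,a\delta. \tag{14}
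$$

Combining (12)–(14) and maximizing over $\delta$ gives

$$
\frac{p^2}{4h}\le\sqrt T\,(Ca^2+Ca\delta-\delta^2/4)\le C\sqrt T\,a^2 .
$$

Also, (12) and $\langle e,Y\omega\rangle=\langle e,y\rangle-\nu\le|y|$ give $h\le C\sqrt T$. Together with (9), we obtain

$$
Jr\le C\sqrt T\,a^2\min\{a\sqrt J,\ \sqrt T,\ J\|\omega\|_\infty\}. \tag{15}
$$

*Step 6: conclusion.* The first two terms of the minimum force $a^3\ge c\sqrt\gamma\,r$ and $a^2\ge c\gamma r$. Both cannot hold if $a^2=c_1\Psi$ with $c_1$ a small absolute constant. For this choice of $a$, every symmetric solution has $L>a^2/4$, which proves part 1.

If $\|\omega\|_\infty\le b$, the third term forces $a^2\ge c\sqrt{\gamma r}$. Choosing $a^2=c_1\sqrt{\gamma r}$ proves part 2.

It remains to check (8). Assumption 4.1 gives

$$
c_0^{-1/3}r\le\Psi\le2\sqrt{\gamma r}\le2\sqrt{c_0},\qquad T\Psi\ge\log J,\qquad J,T\ge1/c_0 .
$$

Both choices of $a$ therefore satisfy (8) once $c_0$ is small enough relative to $c_1$. ∎

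### E. Proof of Theorem 4

*Upper bounds in (a) and (b).* On $\mathcal F(m,r)$ we have $\rho^2\le r$ and $w/\sqrt T\le\sqrt{\gamma r}$. Under Assumption 4.1, both $\kappa=1$ and $\kappa=\kappa_*$ satisfy the conditions of Theorem 2. For (a), use $r\le\sqrt{\gamma r}$. For (b), use

$$
\kappa_*^2r\le(\gamma r^2)^{1/3},\qquad\sqrt{\gamma r}/\kappa_*=\max\{(\gamma r^2)^{1/3},\,2\gamma r\}.
$$

*Lower bound in (c).* Use $d\le J$ controls and set the others to zero. Draw $\ell$ uniformly from $\{-1,1\}^d$, and let $Y=\eta f\ell^\top+G$ and $\omega^0=\beta\ell$. Put $q=d\beta^2$ and $a=\eta\beta d$. After rescaling the controls so that $\beta$ becomes $b$, these panels lie in $\mathcal F(m,r)$ if $d=m$, or if $d=J$ and $q=r$.

Reveal $f$ to the estimator. Consider the reference law under which, given $f$, the matrix $Y$ is standard Gaussian and $y\sim N(af,I)$ is independent of $Y$. For every $\ell$, the Kullback–Leibler divergence of the data law from this reference is $T(d\eta^2+q)/2$. This bounds the mutual information between $\ell$ and the data.

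Let $\bar\ell$ be the posterior mean of $\ell$. Pinsker's inequality and the independence of the signs give

$$
\mathbb E|\bar\ell|^2\le2\sum_jI(\ell_j;\text{data})\le2I(\ell;\text{data})\le T(d\eta^2+q). \tag{16}
$$

If $\eta=0$ and $q\le d/(2T)$, the Bayes risk is at least $\beta^2(d-\mathbb E|\bar\ell|^2)\ge q/2$. The choices $(d,q)=(m,m/(2T))$ and $(d,q)=(J,r)$ give the lower bounds $m/(4T)$ and $r/2$.

If $\gamma\ge1$, take $(d,q)=(J,r)$ and $\eta^2=1/(4\sqrt{JT})$, so that $a^2=\sqrt\gamma\,r/4$. By (16),

$$
\eta^2\,\mathbb E|\bar\ell|^2\le\frac1{16}+\frac r{4\sqrt\gamma}\le\frac19 .
$$

An estimator with average risk $B$ satisfies $(\mathbb E|\widehat\omega|^2)^{1/2}\le\sqrt B+\sqrt r$. Therefore

$$
\sqrt B\ge a-\eta\,\mathbb E\langle\ell,\widehat\omega\rangle=a-\eta\,\mathbb E\langle\bar\ell,\widehat\omega\rangle\ge a-\tfrac13(\sqrt B+\sqrt r).
$$

Since $\sqrt r\le2a$, we get $B\ge a^2/16=\sqrt\gamma\,r/64$. The three bounds together prove the lower bound in (c).

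*Lower bounds in (a) and (b).* Combine Theorem 3 with the bound $m/(4T)$, which holds for every estimator.

*Upper bound in (c).* Rotate coordinates so that $\Sigma=\operatorname{diag}(D_1,D_2)$, where $D_1$ is $m\times m$ and $\|D_2\|\le s^2:=r/(Jb^2)$. Write $Y'=G\Sigma^{1/2}$ with $G=(G_1,G_2)$, and set

$$
\Gamma=G_1D_1G_1^\top,\qquad\Delta=\|G_2D_2G_2^\top-(\operatorname{tr}D_2)I\|,\qquad\tau=s_{\min}(G_1).
$$

The matrix $Y'Y'^\top-(\operatorname{tr}D_2)I$ is within $\Delta$ of $\Gamma$, which is positive semidefinite of rank at most $m$. By Weyl's inequality, its eigenvalues beyond the first $m$ lie in $[-\Delta,\Delta]$. Hence $\|(I-QQ^\top)\Gamma\|\le2\Delta$.

Let $z=(z_1,z_2)$ be a unit vector orthogonal to the columns of $\Sigma^{1/2}A=\Sigma G^\top Q$. Then

$$
Q^\top G_1D_1z_1=-Q^\top G_2D_2z_2,\qquad G_1D_1z_1=\Gamma G_1(G_1^\top G_1)^{-1}z_1 .
$$

The first identity bounds the component of $G_1D_1z_1$ in the range of $Q$ by $s^2\|G_2\|$. The second bounds its orthogonal component by $2\Delta/\tau$. Thus

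$$
z^\top\Sigma z\le s^2+|D_1z_1|\le s^2+s^2\|G_2\|/\tau+2\Delta/\tau^2 .
$$

Let $L_0=\min_\theta L(A\theta)$. This is the maximum of $\langle z,\Sigma^{1/2}\omega^0\rangle^2$ over such $z$, so $L_0\le Jb^2\max_z z^\top\Sigma z$. Independence of $G_1$ and $G_2$, together with (F3), gives $\mathbb E L_0\le C(1+\sqrt\gamma)r$.

Given the first half of the sample, the second regression has Gaussian regressors of rank $k\le m$. Its population residual is independent of the regressors and has variance $1+L_0$. By the formula for the mean of an inverse Wishart matrix, its conditional risk is

$$
L_0+(1+L_0)\frac{k}{T-n-k-1}.
$$

Taking expectations completes the proof. ∎
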